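# Flat Difficulty Histograms Attain the Optimal Test-Time Scaling Law for LLM Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning model is trained once and then sampled at many budgets, but each standard reinforcement learning (RL) objective favors one part of the pass@k curve. Panaganti et al. (2026) proposed binning prompts by the model's own current difficulty and weighting the bins independently of their frequency. We prove that a form of this principle is optimal for the whole curve. The rule, **Flat-GDRO**, rolls out each prompt until its first success and spreads training weight evenly over the logarithm of the waiting time.

For any prompt distribution and any policy class closed under mixing, every equilibrium of this rule matches the best budget-specific policy at all budgets up to $K$, using only $H_K\approx\ln K$ times as many attempts. More generally, the budget trade-offs that can be guaranteed at every scale are **exactly** those satisfying a Kraft-type inequality, and suitable bin weights attain each of them. The logarithmic guarantee survives moving bins and finite batches, at a nearly optimal training cost. In contrast, **every** objective that averages an increasing function of the pass rate loses a factor $\Omega(\sqrt{K/\log K})$. When the best achievable failure rate decays as $k^{-a}$, the worst-case exponent is $a/(2+2a)$ for GRPO, $a/(1+a)$ for maximum likelihood, and $a$ for Flat-GDRO.

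## 1 Introduction

Repeated sampling against a verifier improves the accuracy of a Large Language Model (LLM), often along a power law (Brown et al., 2024; Schaeffer et al., 2025). Post-training can damage this curve: RL may raise pass@1 while lowering pass@k for large $k$ (Yue et al., 2025). One can optimize pass@k directly (Walder and Karkhanis, 2025), but then $k$ must be chosen before training.

Most proposed remedies change how a prompt's weight depends on its own pass rate. Panaganti et al. (2026) introduced a different ingredient. Their version of Group Distributionally Robust Optimization (GDRO) sorts prompts into bins by current difficulty, corrects for the share of each bin, and varies the number of rollouts across bins. A prompt's weight then depends on how many other prompts are equally hard. They report gains in pass@8 and ask how such methods affect scaling. Their analysis holds the bins fixed, treats reweighting and rollout allocation separately, and gives no guarantee on pass@k.

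We determine what this dependence on the difficulty histogram can achieve. Our contributions are:

1. **An exact law for simultaneous pass@k.** One policy can always match, with $n_b$ attempts, the best policy for $k_b$ attempts, for all $b$ and at every common scale, if and only if
$$\sum_b \frac{k_b-k_{b-1}}{n_b}\le 1 .$$
The summands serve as the bin weights (Theorems 4.2 and 4.4).
2. **A guarantee for moving bins.** We couple prompt reweighting and rollout allocation in one algorithm that recomputes its bins from each batch. Its overhead is $(1+O(\varepsilon))(2+\ln K)$, whether or not its iterates converge (Theorem 4.6).
3. **Frequency debiasing is necessary.** No increasing function of individual pass rates comes close (Theorem 4.8), and we compute the exponents lost by standard objectives (Theorem 4.9). Any reweighting rule with small overhead must give substantial weight to the hard tail, even when that tail is rare (Theorem 4.10).

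## 2 Preliminaries

### 2.1 Reasoning with a Sampling Budget

An *instance* consists of a distribution $\mathcal D$ on a finite prompt set, a finite response set, a verifier $r(x,y)\in\{0,1\}$, and a policy class $\Pi$. The class is the convex hull of $J$ arbitrary *strategies* $\pi^1,\dots,\pi^J$. A policy in $\Pi$ thus draws a strategy afresh at each attempt. We do not assume that any policy solves all prompts.

The pass rate is $p_\pi(x)=\sum_y\pi(y\mid x)r(x,y)$, and we assume $0<p_\pi(x)<1$. Any $J$ vectors with entries in $(0,1)$ are the pass rates of the strategies in some instance. The failure rate after $n$ attempts is

$$F_n(\pi)\triangleq\mathbb E_{x\sim\mathcal D}\big[(1-p_\pi(x))^n\big]=1-\text{pass@}n .$$

Our benchmark is a *specialist*, chosen separately for each budget and given a Poisson number of attempts with mean $k$:

$$V(k)\triangleq\min_{\pi\in\Pi}\ \mathbb E\big[e^{-k\,p_\pi(x)}\big].$$

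A policy has **overhead $\lambda$ at budget $n$** if $F_n(\pi)\le V(n/\lambda)$.

**Remark 2.1 (Poisson versus fixed budgets).** For an integer $k\ge0$, $s>0$ and $p\in(0,1)$, we have (Appendix A.1)

$$e^{-(k+s)p}\le(1-p)^k+e^{-s}. \tag{1}$$

Hence $\min_\pi F_k(\pi)\le V(k)$ and $V(k+s)\le\min_\pi F_k(\pi)+e^{-s}$. Our lower bounds on overhead therefore apply directly to ordinary pass@k specialists. Our upper bounds apply to them with additive error $\alpha$ after replacing $k$ by $k+\ln(1/\alpha)$.

### 2.2 Pointwise Objectives and Reweighting Rules

A *pointwise objective* is $\mathbb E[u(p_\pi(x))]$, where $u$ is continuous and strictly increasing. Examples include:

- REINFORCE, with $u(p)=p$;
- pass@m training, with $u(p)=1-(1-p)^m$;
- GRPO (Shao et al., 2024) with large rollout groups, with $u(p)\propto\arcsin\sqrt p$ (Davis and Recht, 2025);
- maximum likelihood, with $u(p)=\ln p$ (Davis and Recht, 2025; Tajwar et al., 2026).

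More generally, a *reweighting rule* ascends $\mathbb E[w(x)\nabla p_\pi(x)]$, where $w\ge0$ may depend on the entire pair $(\mathcal D,p_\pi)$. Its *training distribution* is $\nu(x)\propto\mathcal D(x)w(x)p_\pi(x)$. A policy $\pi$ is an *equilibrium* if it cannot be improved while its own weights are held fixed:

$$\mathbb E_{x\sim\nu}\big[p_{\pi'}(x)/p_\pi(x)\big]\le1\qquad\text{for all }\pi'\in\Pi .$$

## 3 Method

### 3.1 Dynamic Grouping via Waiting Times

Draw $X\sim\mathcal D$ and roll out $\pi$ until the first success. Let $W$ be the number of failures before it, and let $Y$ be the successful response. This one procedure measures difficulty and gives hard prompts more rollouts.

The *bins* are finitely or countably many disjoint finite intervals $I_b$ of nonnegative integers. Write $m_b=\min I_b$. The share of bin $b$ is

$$\rho_b(\pi)\triangleq\Pr(W\in I_b)=\sum_{m\in I_b}\mathbb E\big[p_\pi(1-p_\pi)^m\big].$$

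### 3.2 Frequency-Debiased Reweighting (Flat-GDRO)

Fix a probability vector $q$ over the bins. Bin $b$ receives total weight $q_b$, whatever its share. Define

$$R_b(\pi';\pi)\triangleq\mathbb E\Big[\frac{p_{\pi'}(X)}{p_\pi(X)}\,\Big|\,W\in I_b\Big]=\frac{\sum_{m\in I_b}\mathbb E[p_{\pi'}(1-p_\pi)^m]}{\rho_b(\pi)},$$

$$U(\pi';\pi)\triangleq\sum_b q_bR_b(\pi';\pi).$$

The gradient of $U$ in its first argument, at $\pi'=\pi$, is $\sum_bq_b\,\mathbb E[\nabla\ln\pi(Y\mid X)\mid W\in I_b]$. The rule is thus fine-tuning on successful responses after rebalancing the bins.

Its equilibria are the policies with $U(\pi';\pi)\le U(\pi;\pi)=1$ for all $\pi'$. One exists by Kakutani's theorem, because $U$ is continuous and linear in $\pi'$, and $\Pi$ is compact and convex.

### 3.3 A Finite-Batch Implementation

Fix a horizon $K$, a resolution $\varepsilon\in(0,1/10]$ and an accuracy $\alpha\in(0,1)$. Let $\pi_{\rm ref}\in\Pi$ have *coverage* $C$, meaning that $\pi^j(y\mid x)\le C\pi_{\rm ref}(y\mid x)$ for all $j$ whenever $r(x,y)=1$.

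**Bins.** Start at $m_1=1$ and take consecutive intervals of length $|I_b|=\lceil\varepsilon m_b\rceil$. Stop after the bin containing $2K$, and call its last element $L$. Then $2K\le L\le2.2K$. Set

$$q_b=\frac{|I_b|}{m_bH},\qquad H=\sum_b\frac{|I_b|}{m_b}.$$

**Updates.** Initialize $\omega_1(j)=1$ for every strategy. At steps $t=1,\dots,T$:

1. Set $\pi_t=(1-\varepsilon)\sum_j\mu_t(j)\pi^j+\varepsilon\pi_{\rm ref}$, where $\mu_t$ is $\omega_t$ normalized to sum to one.
2. Draw $M=\lceil1/(\varepsilon\alpha)\rceil$ prompts. Roll out each until its first success, for at most $L+1$ attempts. Let $\mathcal B_{b,t}$ index those with waiting time in $I_b$.
3. Form the debiased score
$$Z_t(\pi')=\sum_{b:\,\mathcal B_{b,t}\ne\emptyset}\frac{q_b}{|\mathcal B_{b,t}|}\sum_{i\in\mathcal B_{b,t}}\frac{\pi'(Y_i\mid X_i)}{\pi_t(Y_i\mid X_i)}.$$
4. Update $\omega_{t+1}(j)=\omega_t(j)\big(1+\eta Z_t(\pi^j)\big)$, with $\eta=\varepsilon^2/C$.

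The output is $\bar\pi=\frac1T\sum_t\pi_t\in\Pi$.

## 4 Analysis

We state and interpret the results here. Appendix A contains the proofs.

### 4.1 Motivation: Long waiting times expose better policies

**Lemma 4.1 (Waiting-time inequality).** Let $\pi$ and $\pi'$ have pass rates $p$ and $p'$. For every integer $m\ge0$ and every $k>0$,

$$k\,\mathbb E[p'(1-p)^m]\ \ge\ m\,\mathbb E[p(1-p)^m]+F_m(\pi)-\mathbb E[e^{-kp'}].$$

*Proof.* Appendix A.1.

**Interpretation.** Suppose a specialist with budget $k$ beats $\pi$ with budget $n$. Then at every waiting time $m\le n$, its pass rate is on average more than $m/k$ times that of $\pi$. This ratio does not involve the share of such prompts. Averaging over the population can hide it, while conditioning on the bin preserves it.

### 4.2 Equilibria: One policy for all budgets

Define

$$\kappa(n)\triangleq\sum_{b:\ \max I_b\le n}q_b\,m_b .$$

**Theorem 4.2 (Simultaneous guarantee).** If $U(\pi';\pi)\le\Gamma$ for all $\pi'\in\Pi$, then

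$$F_n(\pi)\le V\big(\kappa(n)/\Gamma\big)\qquad\text{for every }n .$$

In particular, every equilibrium satisfies $F_n(\pi)\le V(\kappa(n))$.

**Corollary 4.3.** Use singleton bins $\{m\}$, write $H_K=\sum_{m=1}^K1/m$, and let $\pi$ be any equilibrium.

- **(a) Finite horizon.** With $q_m=1/(mH_K)$ for $1\le m\le K$, the overhead is $H_K$ at every budget $n\le K$.
- **(b) No horizon.** With $q_m\propto1/(m\ln^2(m+1))$ for $m\ge1$, the overhead is $O(\ln^2(n+1))$ at every budget $n$.
- **(c) Protecting pass@1.** Let $\theta\in(0,1)$. Give bin $\{0\}$ weight $1-\theta$ and multiply the weights in (a) by $\theta$. Then pass@1 is at least $1-\theta$ times its optimum, and the overhead is $H_K/\theta$ at every $n\le K$.
- **(d) Hard groups.** In (a), let $\mathcal D_m$ be the law of a prompt given that $\pi$ has failed it $m$ times. If $m\le n\le K-m$, then $\pi$ has overhead $4H_K$ at budget $n$ on $\mathcal D_m$, against specialists chosen for $\mathcal D_m$.

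*Proofs.* Appendix A.1.

### 4.3 The achievable trade-offs obey a Kraft inequality

**Theorem 4.4 (Kraft inequality for pass@k).** Fix integers $1\le n_1<\dots<n_B$ and reals $0=k_0<k_1<\dots<k_B$. The following are equivalent.

1. For every integer $S\ge1$ and every instance, some $\pi\in\Pi$ satisfies $F_{Sn_b}(\pi)\le V(Sk_b)$ for all $b$.
2. The budgets satisfy
$$\sum_{b=1}^B\frac{k_b-k_{b-1}}{n_b}\le1. \tag{2}$$

When (2) holds, every equilibrium with bins $\{Sn_b\}$ and weights $q_b\propto(k_b-k_{b-1})/n_b$ meets all the targets.

Taking $n_b=b$ and $k_b=b/\lambda$ shows that the best overhead for budgets $S,2S,\dots,KS$, valid for all $S$, is exactly $H_K$. The logarithm is also needed without rescaling.

**Proposition 4.5.** If $B2^B\le K$, there is an instance on which no policy has overhead $B/45$ at all budgets $n\le K$.

*Proofs.* Appendix A.2.

> **Key Finding 1.** Any scale-free pass@k guarantee that some policy can always meet is met by frequency-debiased bins. Their weights do not depend on the instance.

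### 4.4 Training: The guarantee survives moving bins

**Theorem 4.6 (Coupled finite-batch training).** Run the algorithm of Section 3.3 for $T\ge C\varepsilon^{-3}\ln(J^2/\delta)$ steps, and put $\lambda=(1+8\varepsilon)(2+\ln K)$. With probability at least $1-\delta$, both statements below hold.

1. For all $k>0$ and all integers $n$ with $\lambda k+\ln(1/\alpha)+1\le n\le K$,
$$F_n(\bar\pi)\le V(k)+2\alpha .$$
2. The expected number of rollouts per prompt under $\pi_t$, averaged over $t$, is at most
$$1+\alpha L+\lambda\int_0^{L/\lambda}V(k)\,dk .$$

*Proof.* Appendix A.3.

**Rollout budget.** If $V(k)=O(k^{-a})$ with $a>1$, and $\alpha\le1/K$, training uses $O(\log K)$ rollouts per prompt on average. On any instance, constant $\varepsilon$ gives a total of $O(CK\ln(J/\delta)/\alpha)$ rollouts. Nearly this many can be needed for a single budget.

**Proposition 4.7 (Training cost).** Let $d,P\ge1$ and $C,k\ge2$ be integers, and let $\alpha=1/(10P)$ and $n\le Ck/10$. There is a family of instances, differing only in the verifier, with $J=C^d$ strategies and coverage $C$, that has the following property. An algorithm that on each of them returns $\hat\pi\in\Pi$ with $F_n(\hat\pi)\le V(k)+2\alpha$, with probability at least $1/2$, needs $dCk/(200\alpha)$ verifier calls in the worst case.

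*Proof.* Appendix A.4.

Take $n=K$ and $k\asymp K/\ln K$, with $K\gtrsim\ln(1/\alpha)$ and $C\gtrsim\ln K$. At constant confidence, the two bounds then differ by a factor $O(\ln K\ln C)$.

**Connection to Prompt-GDRO.** An adversary may choose the bin distribution $q_t$ from past data. If $q_{t,b}\ge\xi q_b$ for all $t$ and $b$, the same proof gives overhead $\lambda/\xi$. The guarantee therefore comes from debiasing and an exploration floor. It requires no regret bound for the adversary.

### 4.5 Necessity: Individual pass rates are not enough

**Theorem 4.8 (Every pointwise objective fails).** Let $K$ exceed a universal constant and put $\lambda=\frac1{30}\sqrt{K/\ln K}$. For every pointwise objective, even one tuned to $K$, there are a two-prompt instance and a budget $n\le K$ such that every maximizer $\hat\pi$ satisfies

$$F_n(\hat\pi)\ge4\,V(n/\lambda).$$

On the same instance, another policy has overhead $2$ at every budget.

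*Proof.* Appendix A.5.

The loss also appears in the scaling exponent. For $a>0$, let $\mathcal C_a$ consist of the instances with all pass rates at most $1/2$ and $V(k)\le2(2a)^ak^{-a}$ for all $k>0$.

**Theorem 4.9 (Exact scaling exponents).** Suppose $u$ is continuously differentiable and $c_1p^{-\gamma}\le u'(p)\le c_2p^{-\gamma}$ on $(0,1/2]$, where $\gamma\ge0$ and $c_1,c_2>0$. Let $\mathcal E(n)$ be the supremum of $F_n(\hat\pi)$ over instances in $\mathcal C_a$ and maximizers $\hat\pi$. As $n\to\infty$,

$$\mathcal E(n)=\begin{cases}\Theta\big(n^{-\gamma a/(1+a)}\big),&\gamma<1+a,\\ \Theta(1),&\gamma>1+a.\end{cases}$$

*Proof.* Appendix A.6.

| Training method | $\gamma$ | Worst-case exponent on $\mathcal C_a$ |
|---|---|---|
| REINFORCE, or pass@m for fixed $m$ | $0$ | $0$ |
| GRPO with large rollout groups | $1/2$ | $a/(2+2a)$ |
| Maximum likelihood | $1$ | $a/(1+a)$ |
| **Flat-GDRO** (Corollary 4.3(b)) | not pointwise | **$a$**, up to logarithms |

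A power weight approaches the right exponent only as $\gamma$ rises to the unknown value $1+a$, and it fails beyond that value. The lower bounds use only the sign of the weighted gradient. They therefore persist when the weights are multiplied by histogram-dependent factors lying between two positive constants. In particular, clipped multipliers like those implemented by Panaganti et al. (2026) cannot improve the worst-case exponent.

Finally, debiasing is forced among all reweighting rules.

**Theorem 4.10 (Debiasing is necessary).** Suppose that, on every instance, every equilibrium of a reweighting rule has overhead $\lambda\ge1$ at budget $n$. Let $(\mathcal D,p)$ put mass $\rho>0$ on pass rates in $[1/n,2/n]$, and set $\tau=2\lambda\ln(40/\rho)/n$. If $\tau<1/(2\lambda)$, the rule's training distribution at $(\mathcal D,p)$ satisfies

$$\nu\{x:p(x)\le\tau\}>\frac1{4\lambda}.$$

*Proof.* Appendix A.7.

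> **Key Finding 2.** To achieve polylogarithmic overhead, a rule must give an inverse-polylogarithmic share of its training weight to hard prompts, even when they are polynomially rare.

## 5 Additional Related Work

### 5.1 Group Robustness, Curricula, and Adaptive Rollouts

GDRO theory concerns the worst of several fixed groups (Sagawa et al., 2020; Soma et al., 2022). We take policy-dependent bins and frequency debiasing from Panaganti et al. (2026). Our rule differs from theirs in using logarithmic waiting-time bins, unclipped inverse shares, and one successful response per prompt.

Sampling until success is related to log-likelihood training by Davis and Recht (2025) and Xiong et al. (2025). Other allocators target gradient variance (Nguyen et al., 2026) or the chance of finding a success (Wang et al., 2026). Rajaraman et al. (2026) prove that adaptive prompt selection reduces the training cost of reaching a target accuracy. Our guarantee concerns the whole test-time curve of the trained policy.

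### 5.2 Universal Search and Simultaneous Approximation

A logarithmic price for universality is familiar from restart schedules (Luby et al., 1993) and simultaneous approximation of concave utilities (Goel and Meyerson, 2006). Merhav and Cohen (2020) construct universal distributions for randomized guessing. In our setting, an ensemble of $O(\log K)$ separately optimized specialists already has overhead $O(\log K)$. What we add is the exact achievable region, its attainment by a single self-referential training rule, and the failure of all pointwise objectives.

Several ingredients are borrowed. Flat-histogram sampling comes from statistical physics (Wang and Landau, 2001). Comparing policies on the still-unsolved population echoes the analysis of greedy min-sum set cover (Feige et al., 2004). Our equilibrium condition combines the ratio condition of log-optimal investment (Bell and Cover, 1980) with performative stability (Perdomo et al., 2020). The weight update is Prod (Cesa-Bianchi et al., 2007), applied to likelihood ratios as in Soft-Bayes (Orseau et al., 2017).

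## 6 Limitations and Future Work

**Policy classes.** We assume closure under mixing, and the algorithm stores one weight per strategy. Another learner can be substituted if it satisfies the regret inequality (3) in the appendix. We do not prove that inequality for neural networks, and we report no experiments.

**Sharpness.** The constant $H_K$ is exact among guarantees valid at every scale. On the unscaled range $1,\dots,K$, we determine the best overhead only up to a constant factor. The exponents of Theorem 4.9 are worst-case, and the hard instance may depend on $n$.

**Last iterates.** Theorem 4.6 controls the mixture of checkpoints. We make no claim about the last checkpoint.

## 7 Conclusion

Binning prompts by a model's own difficulty and discarding the bin frequencies gives a guarantee that no pointwise objective can give. It preserves the best achievable test-time scaling law up to a logarithmic change of budget, and a Kraft inequality shows that this cost is unavoidable.

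## References

- R. Bell and T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 1980.
- B. Brown et al. Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787, 2024.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.
- U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
- A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.
- M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.*, 1993.
- N. Merhav and A. Cohen. Universal randomized guessing with application to asynchronous decentralized brute-force attacks. *IEEE Trans. Inf. Theory*, 2020.
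- H. T. Nguyen et al. Adaptive rollout allocation for online reinforcement learning with verifiable rewards. arXiv:2602.01601, 2026.
- L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.
- K. Panaganti, Z. Liang, W. Yu, H. Mi, and D. Yu. Group distributionally robust optimization-driven reinforcement learning for LLM reasoning. arXiv:2601.19280, 2026.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.
- N. Rajaraman et al. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.
- S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- R. Schaeffer et al. How do large language monkeys get their power (laws)? *ICML*, 2025.
- Z. Shao et al. DeepSeekMath. arXiv:2402.03300, 2024.
- T. Soma, K. Gatmiry, S. Gupta, and S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
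- F. Tajwar et al. Maximum likelihood reinforcement learning. Preprint, 2026.
- C. Walder and D. Karkhanis. Pass@K policy optimization. arXiv:2505.15201, 2025.
- F. Wang and D. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.*, 2001.
- T. Wang et al. Where to spend rollouts: Hit-utility optimal rollout allocation for group-based RLVR. arXiv:2605.07114, 2026.
- W. Xiong et al. Reinforce-Ada. arXiv:2510.04996, 2025.
- Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? arXiv:2504.13837, 2025.

## Appendix A. Main Theoretical Results: A Waiting-Time View

### A.1 The equilibrium guarantee

**Proof of (1).** The case $k=0$ is trivial. If $p\ge s/(k+s)$, the left side is at most $e^{-s}$. Otherwise $1-p>k/(k+s)$, so $k\ln(1-p)\ge-kp/(1-p)\ge-(k+s)p$. ∎

**Proof of Lemma 4.1.** Use $e^z\ge1+z$ and $-\ln(1-p)\ge p$:

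$$e^{-kp'}=(1-p)^m\,e^{-kp'-m\ln(1-p)}\ge(1-p)^m(1-kp'+mp).$$

Take expectations and rearrange. ∎

**Proof of Theorem 4.2.** Since $V(0)=1$, we may assume $k\triangleq\kappa(n)/\Gamma>0$. Let $\pi'$ attain $V(k)$, and suppose that $F_n(\pi)>V(k)$. Then $F_m(\pi)>V(k)$ for all $m\le n$.

For a bin with $\max I_b\le n$, summing Lemma 4.1 over $m\in I_b$ gives $k\rho_bR_b(\pi';\pi)>m_b\rho_b$. All other bins have $R_b\ge0$. Hence $U(\pi';\pi)>\kappa(n)/k=\Gamma$, a contradiction. ∎

This proof does not use $\sum_bq_b=1$.

**Proof of Corollary 4.3.** In (a), $\kappa(n)=n/H_K$. In (b), $\kappa(n)\ge cn/\ln^2(n+1)$, where $c>0$ is the normalizing constant.

In (c), $\kappa(n)=\theta n/H_K$. Keeping only bin $\{0\}$ in $U\le1$ also gives $(1-\theta)\mathbb E[p_{\pi'}]\le\mathbb E[p_\pi]$.

For (d), we have $\mathcal D_m(x)\propto\mathcal D(x)(1-p_\pi(x))^m$. So the ratio $R$ for bin $\{j\}$ under $\mathcal D_m$ equals the ratio for bin $\{m+j\}$ under $\mathcal D$. Apply Theorem 4.2 under $\mathcal D_m$, with weights $q_{m+j}$ for $1\le j\le n$ and $\Gamma=1$. Then

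$$\kappa(n)=\sum_{j=1}^n\frac{j}{(m+j)H_K}\ge\frac{n}{4H_K}.\qquad∎$$

### A.2 The Kraft inequality

**Proof of Theorem 4.4.** Put $d_b=k_b-k_{b-1}$. If (2) holds, the normalized weights satisfy $q_b\ge d_b/n_b$. Thus $\kappa(Sn_b)\ge Sk_b$, and Theorem 4.2 applies.

Now suppose that (2) fails.

*Step 1: the instance.* Choose $\zeta\in(0,1/3)$ with $(1-3\zeta)\sum_bd_b/n_b>1$. Choose positive $c_B,c_{B-1},\dots,c_1$, in that order, so that

$$\zeta c_bd_b\ge\max\Big\{\ln B,\ \sum_{i>b}c_id_i\Big\}.$$

Let $\Lambda_b=(1-\zeta)\sum_{i\le b}c_id_i$, with $\Lambda_0=0$. There are $B$ prompts. Prompt $b$ has mass $e^{-\Lambda_{b-1}}/Q$, where $Q$ normalizes. Policies are indexed by probability vectors $z$ on $[B]$ and have pass rates

$$p_b=c_bz_b/S+S^{-2}.$$

These lie in $(0,1)$ for large $S$.

*Step 2: the specialists.* Fix $b$. For $j\le b$, put

$$\ell_j=\frac{\Lambda_b-\Lambda_{j-1}}{c_j}\le(1-\zeta)(1+\zeta)d_j\le d_j .$$

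Since $\sum_{j\le b}\ell_j\le k_b$, some policy has $z_j\ge\ell_j/k_b$ for all $j\le b$. At Poisson budget $Sk_b$, each prompt $j\le b$ contributes at most $e^{-\Lambda_b}/Q$ to its failure rate. Each prompt $j>b$ has at most that much mass. Therefore $V(Sk_b)\le Be^{-\Lambda_b}/Q$.

*Step 3: no policy meets all targets.* Suppose $z$ meets target $b$. Counting failures on prompt $b$ alone gives

$$(1-p_b)^{Sn_b}\le Be^{-(1-\zeta)c_bd_b}\le e^{-(1-2\zeta)c_bd_b}.$$

Uniformly in $z$, we have $-S\ln(1-p_b)=c_bz_b+O(1/S)$. So for large $S$, meeting target $b$ requires $z_b\ge(1-3\zeta)d_b/n_b$. Meeting all targets would give $\sum_bz_b>1$. ∎

**Proof of Proposition 4.5.** Give prompt $b\in[B]$ mass $8^{-b}/Q$ and pass rate $2^{-b-2}(z_b+1/B)$, where $z$ is a probability vector.

Fix $b$, and put $\ell_j=2^{j+2}(b-j+1)\ln16$ for $j\le b$. These sum to at most $45\cdot2^b$. Choosing $z_j\ge\ell_j/(45\cdot2^b)$ gives

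$$Q\,V(45\cdot2^b)\le\sum_{j\le b}8^{-j}16^{-(b-j+1)}+\sum_{j>b}8^{-j}\le8^{-b}\Big(\frac18+\frac17\Big)<\frac{8^{-b}}2 .$$

Any policy has $z_b\le1/B$ for some $b$. At $n=B2^b\le K$, we then have $np_b\le1/2$. Hence $F_n\ge8^{-b}/(2Q)>V(45n/B)$. ∎

### A.3 Moving bins and finite batches

**Proof of Theorem 4.6.** Write $\mathbb E_t$ for expectation given the history before batch $t$.

*Step 1: the learner.* The score $Z_t$ is linear and nonnegative on $\Pi$, and $Z_t(\pi_t)\le1$. Hence $\sum_j\mu_t(j)Z_t(\pi^j)\le1/(1-\varepsilon)$. The total weight thus grows by a factor of at most $e^{\eta/(1-\varepsilon)}$ per step, so for every $j$,

$$\sum_t\ln\big(1+\eta Z_t(\pi^j)\big)\le\ln J+\frac{\eta T}{1-\varepsilon}.$$

Coverage gives $Z_t(\pi^j)\le C/\varepsilon$, that is, $\eta Z_t(\pi^j)\le\varepsilon$. Consequently,

$$\mathbb E_t\frac1{1+\eta Z_t(\pi^j)}\le1-\frac{\eta\,\mathbb E_tZ_t(\pi^j)}{1+\varepsilon}\le\exp\Big(-\frac{\eta\,\mathbb E_tZ_t(\pi^j)}{1+\varepsilon}\Big).$$

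It follows that

$$\prod_{t\le T}\frac{\exp\big(\eta\,\mathbb E_tZ_t(\pi^j)/(1+\varepsilon)\big)}{1+\eta Z_t(\pi^j)}$$

has expectation at most one. By Markov's inequality, with probability at least $1-\delta$ it is at most $J/\delta$ for all $j$. On this event, linearity gives, for all $\pi'\in\Pi$,

$$\frac1T\sum_t\mathbb E_tZ_t(\pi')\le(1+\varepsilon)\Big(\frac1{1-\varepsilon}+\frac{\ln(J^2/\delta)}{\eta T}\Big)\le1+4\varepsilon. \tag{3}$$

The rest of the proof takes place on this event.

*Step 2: the mean of the debiased score.* Given $X=x$ and $W$, the response $Y$ has law $\pi_t(y\mid x)r(x,y)/p_{\pi_t}(x)$. By coverage, $\pi_t$ supports every correct response that $\pi'$ supports. The likelihood ratio therefore has conditional mean $p_{\pi'}(x)/p_{\pi_t}(x)$.

Given the bin memberships in a batch, each member of bin $b$ has the law of $(X,Y)$ conditioned on $W\in I_b$. Writing $\rho_b=\rho_b(\pi_t)$, we obtain

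$$\mathbb E_tZ_t(\pi')=\sum_bq_b\,s_b\,R_b(\pi';\pi_t),\qquad s_b=1-(1-\rho_b)^M\ge\frac{\rho_b}{\rho_b+1/M}. \tag{4}$$

The last inequality uses $(1-\rho)^M\le1/(1+M\rho)$.

*Step 3: slow checkpoints give the specialist a large score.* Fix $k>0$ and let $\pi'$ attain $V(k)$. Define

$$n_t(k)=\#\{1\le m\le L:\ F_m(\pi_t)>V(k)+\alpha\}.$$

The counted integers are $1,\dots,n_t(k)$. For a bin contained in this range, Lemma 4.1 gives

$$k\rho_bR_b\ge m_b\rho_b+\alpha|I_b|\ge m_b(\rho_b+1/M).$$

Combining this with (4) yields $ks_bR_b\ge m_b$. Hence $k\,\mathbb E_tZ_t(\pi')\ge\kappa(n_t(k))$.

For $n\le L$, the quantity $H\kappa(n)$ is the total length of the bins contained in $[1,n]$. A bin only partly contained in $[1,n]$ has at most $|I_b|-1\le\varepsilon n$ elements there. Thus $\kappa(n)\ge(1-\varepsilon)n/H$.

Every $m\in I_b$ satisfies $m\le(1+\varepsilon)m_b$, so $H\le(1+\varepsilon)H_L\le(1+\varepsilon)(2+\ln K)$. By (3),

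$$\frac1T\sum_tn_t(k)\le\frac{(1+\varepsilon)(1+4\varepsilon)}{1-\varepsilon}(2+\ln K)\,k\le\lambda k. \tag{5}$$

*Step 4: averaging checkpoints.* Let $n$ be as in the first statement. Put $N_t=n_t(k)+1+\ln(1/\alpha)$ and $\mathcal T=\{t:n_t(k)<L\}$. By (5), the average of $N_t$ is at most $n$.

For $t\in\mathcal T$ we have $F_{n_t(k)+1}(\pi_t)\le V(k)+\alpha$. By (1),

$$\mathbb E\big[e^{-N_tp_{\pi_t}}\big]\le V(k)+2\alpha\qquad(t\in\mathcal T).$$

For $t\notin\mathcal T$ we have $N_t\ge2n$. So for every $t$,

$$\frac{\mathbf 1\{t\in\mathcal T\}}{N_t}\ge\frac2n-\frac{N_t}{n^2}.$$

Averaging shows that the coefficients $\beta_t=n/(TN_t)$ satisfy $\sum_{t\in\mathcal T}\beta_t\ge1$. Moreover, $np_{\bar\pi}\ge\sum_{t\in\mathcal T}\beta_tN_tp_{\pi_t}$. Thus $np_{\bar\pi}$ dominates a convex combination of the functions $N_tp_{\pi_t}$ with $t\in\mathcal T$. By convexity of the exponential,

$$F_n(\bar\pi)\le\mathbb E\big[e^{-np_{\bar\pi}}\big]\le V(k)+2\alpha .$$

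*Step 5: rollout cost.* The expected number of attempts per prompt under $\pi_t$ is

$$\sum_{m=0}^LF_m(\pi_t)=1+\int_0^1\#\{1\le m\le L:F_m(\pi_t)>f\}\,df .$$

Levels $f\le\alpha$ contribute at most $\alpha L$. The function $V$ is continuous and strictly decreasing from $1$ to $0$. For $f>\alpha$, inequality (5) therefore bounds the average count by $\min\{L,\lambda V^{-1}(f-\alpha)\}$. Finally,

$$\int_0^1\min\{L,\lambda V^{-1}(v)\}\,dv=\lambda\int_0^{L/\lambda}V(k)\,dk.\qquad∎$$

### A.4 The training lower bound

**Proof of Proposition 4.7.** Prompts are uniform on $[d]\times[P]$, and responses lie in $[C]\times[k]$. Call the first coordinate of a prompt its context. In each context, exactly one of the $PCk$ prompt–response pairs is correct. Choose these pairs independently and uniformly.

A strategy is a map $f:[d]\to[C]$. In context $i$, it responds with $f(i)$ and a uniform element of $[k]$. The uniform mixture has coverage $C$. The correct map gives $1-V(k)\ge(1-1/e)/P$.

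Fix a context $i$, the correct pairs in other contexts, and all randomness of the algorithm and its sampling. Consider the run in which every query in context $i$ is answered zero. Suppose it queries $\ell$ distinct pairs there. The actual run agrees with this one until it finds the correct pair.

It finds that pair with probability $\ell/(PCk)$, and it makes at least $\ell/2$ queries in context $i$ in expectation. If it does not find the pair, it returns the output of the all-zero run. That fixed output has expected pass@n at most $n/(Ck)$ on the solvable prompt of context $i$.

Summing over contexts, an algorithm with at most $N$ calls satisfies

$$\mathbb E[1-F_n(\hat\pi)]\le\frac1P\Big(\frac{2N}{dPCk}+\frac1{10}\Big).$$

The assumed guarantee makes the left side at least $\frac12(1-\frac1e-\frac15)/P>0.21/P$. Hence $N>0.055\,dPCk>dCk/(200\alpha)$.

To make all pass rates positive, let every strategy emit an additional, always correct response with the same tiny probability. This preserves the coverage and, when the probability is small enough, the strict inequalities. ∎

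### A.5 Arbitrary pointwise objectives

**Proof of Theorem 4.8.** Put $\tau=1/(4K)$, $\sigma=\sqrt{\ln K/K}$ and $g(p)=u(1/2)-u(p)$. Then $\lambda=1/(30\sigma)$.

For $\tau\le s<t\le1/2$, the sequence $t(1-\tau/2)^j$ falls to $s$ or below within $8K\ln(2K)+1\le K^2$ steps. So some $v\in[s,t]$ satisfies

$$\Delta\triangleq u(v)-u\big(v(1-\tau/2)\big)\ge\frac{u(t)-u(s)}{K^2}. \tag{6}$$

We use two prompts. Policies are indexed by $z\in[0,1]$ and have pass rates

$$p_1=v(1-z/2),\qquad p_2=\beta+z(1/2-\beta).$$

The pass rates at $z=1$ are at least half those of every policy, so $z=1$ has overhead $2$ at all budgets. Moving from $0$ to any $z\ge\tau$ lowers $u(p_1)$ by at least $\Delta$ and raises $u(p_2)$ by at most $g(\beta)$.

*Case 1: $g(\sigma)\ge K^{-3}g(\tau)$.* Apply (6) on $[\sigma,1/2]$, which gives $\Delta\ge K^{-5}g(\tau)$. Take $\beta=\tau$ and give prompt 2 mass $K^{-6}$.

Every $z\ge\tau$ is then worse than $z=0$. A maximizer therefore has $p_2\le1/(2K)$, and so $F_K(\hat\pi)\ge K^{-6}/2$. At $z=1$, both pass rates are at least $\sigma/2$. Hence $V(K/\lambda)\le e^{-15K\sigma^2}=K^{-15}$.

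*Case 2: $g(\sigma)<K^{-3}g(\tau)$.* Apply (6) on $[\tau,\sigma]$, which gives $\Delta\ge(K/2)g(\sigma)$. Take $\beta=\sigma$ and give prompt 1 mass $2/K$.

Again every maximizer has $z<\tau$, so $p_2\le2\sigma$. Let $n=\lfloor1/(4\sigma)\rfloor$. Then $F_n(\hat\pi)\ge(1-2/K)/2$. For large $K$ we have $n/\lambda\ge6$, so $z=1$ gives $V(n/\lambda)\le2/K+e^{-3}$.

In both cases the ratio exceeds $4$ for large $K$. ∎

### A.6 Scaling exponents

**Proof of Theorem 4.9.** Implied constants depend only on $a,\gamma,c_1,c_2$. Let $p$ denote the pass rate of a maximizer.

*Step 1: a moment bound for $\gamma<1+a$.* We claim that $\mathbb E[p^{1-\gamma}]=O(1)$. This is immediate when $\gamma\le1$. Otherwise put $\beta=\gamma-1\in(0,a)$.

Let $\pi_j$ attain $V(2^j)$, and let $p^\circ$ be the pass rate of $\sum_{j\ge1}\pi_j/(j(j+1))\in\Pi$. With $t_j=2^{-j}/(j(j+1))$, Markov's inequality gives

$$\Pr(p^\circ\le t_j)\le e\,V(2^j)=O(2^{-aj}).$$

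Hence $\mathbb E[(p^\circ)^{-\beta}]\le t_1^{-\beta}+\sum_jt_{j+1}^{-\beta}\,O(2^{-aj})=O(1)$. Now $u(1/2)-u(p)$ lies between constant multiples of $p^{-\beta}-2^\beta$. Comparing the maximizer with $p^\circ$ proves the claim.

*Step 2: the upper bound.* First-order optimality gives $\mathbb E[u'(p)(p'-p)]\le0$ for the pass rate $p'$ of any policy. By Step 1, $\mathbb E[p'p^{-\gamma}]=O(1)$.

Let $p'$ attain $V(k)$. Since $1\le e^{-kp'}+kp'$ and $e^{-np}=O((np)^{-\gamma})$,

$$F_n(\hat\pi)\le\mathbb E[e^{-np}]\le V(k)+k\,\mathbb E[p'e^{-np}]=O(k^{-a}+kn^{-\gamma}).$$

Take $k=n^{\gamma/(1+a)}$.

*Step 3: the lower bounds.* Use a common prompt, a rare prompt of mass $\sigma^a/2$, and policies $z\in[0,1]$. In both constructions below, $z=1$ has common pass rate at least $1/4$ and rare pass rate $\sigma$. Thus

$$V(k)\le e^{-k/4}+\sigma^ae^{-k\sigma}\le2(4a/e)^ak^{-a},$$

and the instance belongs to $\mathcal C_a$.

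For $\gamma<1+a$, take the common rate $1/2-z/4$ and the rare rate $(1-z)/(4n)+z\sigma$, with $\sigma=cn^{-\gamma/(1+a)}$. Wherever the rare rate exceeds $1/(2n)$, we have $z>0$, and the derivative of the objective in $z$ is at most

$$-c_1/8+c_2\,\sigma^{1+a}(2n)^\gamma .$$

This is negative for a small constant $c$. A maximizer therefore has rare rate at most $1/(2n)$, and so $F_n(\hat\pi)\ge\sigma^a/4=\Omega(n^{-\gamma a/(1+a)})$.

For $\gamma>1+a$, take the common rate $(1-z)/(4n)+z/2$ and the rare rate $\sigma(2-z)$. The derivative is everywhere at most

$$c_2(4n)^\gamma-c_12^{-\gamma-1}\sigma^{1+a-\gamma},$$

which is negative for small enough $\sigma$. The maximizer is then $z=0$, and $F_n(\hat\pi)\ge3/8$. ∎

### A.7 Arbitrary reweighting rules

**Proof of Theorem 4.10.** Let $A=\{x:p(x)\le\tau\}$, and suppose that $\nu(A)\le1/(4\lambda)$. Define $p'=2\lambda p$ on $A$ and $p'=p/2$ elsewhere. These values lie in $(0,1)$.

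Let $\Pi$ be the segment between policies $\pi$ and $\pi'$ with pass rates $p$ and $p'$. Since $\mathbb E_\nu[p'/p]\le2\lambda\nu(A)+1/2\le1$, the policy $\pi$ is an equilibrium. Using $\pi'$ as the specialist gives

$$V(n/\lambda)\le\mathbb E[\mathbf 1_Ae^{-2np}]+e^{-n\tau/(2\lambda)}=\mathbb E[\mathbf 1_Ae^{-2np}]+\rho/40 .$$

On $A$ we have $p\le1/2$, so $(1-p)^n\ge4^{-np}\ge e^{-2np}$. For $y\in[1,2]$,

$$4^{-y}-e^{-2y}\ge\frac{1-4/e^2}{16}>\frac1{40}.$$

The prompts with $np\in[1,2]$ lie in $A$ and have mass $\rho$. Hence $F_n(\pi)>V(n/\lambda)$, contradicting the assumed overhead. ∎
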